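\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\gen}{\epsilon_{\mathrm{gen}}}
\newcommand{\es}{\varepsilon_{\mathrm{SGD}}}

\title{Sharp Stepsize Conditions for the Stability and\\ Generalization of Decentralized SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For convex, Lipschitz and smooth losses, Le Bars et al.\ proved that each local model of Decentralized SGD (D-SGD) obeys the generalization bound of centralized SGD, provided the stepsize is at most proportional to the smallest self-weight of the mixing matrix $W$. This forces tiny steps on dense graphs and excludes graphs without self-loops. We replace the smallest self-weight by a larger quantity $\omega(W)$, which measures how fast consecutive powers of $W$ come to overlap. On any graph, directed or disconnected, each local model keeps the centralized rate for stepsizes of order $\omega(W)$, up to a logarithm which we prove necessary. On average over the network the logarithm disappears, and we determine the critical stepsize for stability up to a universal constant, for every doubly stochastic matrix. This threshold is of constant order on some very poorly connected graphs, and tends to zero on some of the best expanders.
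\end{abstract}

\section{Introduction}

An algorithm whose output depends little on any one training example generalizes well \citep{be}. With this principle, \citet{hardt} showed that SGD on $N$ examples has generalization error at most $2L^2\sum_t\eta_t/N$, when the loss is convex, $L$-Lipschitz and $\beta$-smooth and the stepsizes satisfy $\eta_t\le2/\beta$.

In Decentralized SGD \citep{lian}, $m$ agents with $n$ examples each combine gradient steps with local averaging through a matrix $W$. When the averaging follows the gradient step (Variant~A), \citet{rr} recovered the centralized bound with $N=mn$. The version in which the two operations run in parallel (Variant~B) is more delicate. \citet{sun} bounded its error for $\eta_t\le2/\beta$, but with an additive term that depends on the spectral gap $\rho$ and does not vanish as $n\to\infty$. \citet[Theorem~3.1]{lebars} removed this term. For every doubly stochastic $W$ and every agent, they proved the bound $2L^2\sum_t\eta_t/(mn)$ under the condition
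\begin{equation}\label{eq:old}
\eta_t\le 2\min_kW_{kk}/\beta .
\end{equation}
Subsequent analyses again go through a consensus error. \citet{zeng} use one to relax Lipschitzness and smoothness. \citet{wanga} obtain high-probability bounds for $\eta\le2/\beta$, with an additive term of order $\beta L^2\eta^2T/\rho$. Additive network terms also appear for Markovian sampling \citep{wangb} and for push-sum on directed graphs \citep{liang}.

Condition \eqref{eq:old} is restrictive. With uniform weights it shrinks the stepsize by the degree of the graph, and one zero self-weight makes it void. In optimization, by comparison, stepsizes up to $(1+\lambda_{\min}(W))/\beta$ are allowed for symmetric $W$ \citep{yuan}. We therefore ask: \emph{on a given graph, how large can the stepsize be before Variant~B becomes less stable than SGD?}

\subsection{Contributions}

The answer is given by the \emph{effective self-weight} $\omega(W)\ge\min_kW_{kk}$ of Definition~\ref{def:omega}. Write $\Lambda=\beta\sum_t\eta_t$. Our results are illustrated in Table~\ref{tab}.

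\textbf{(1)} In Section~\ref{sec:local}, we show that every local model has the centralized generalization rate when $\beta\eta_t\lesssim\omega(W)/\log(e+\Lambda)$. Only the rows of $W$ need to sum to one. An entrywise condition, which holds whenever all self-weights are positive, gives a version without the logarithm.

\textbf{(2)} In Section~\ref{sec:avg}, we show that $\beta\eta_t\lesssim\omega(W^\top)$ suffices on average over the agents, whatever the horizon.

\textbf{(3)} In Section~\ref{sec:lower}, we prove converses. On \emph{every} graph, both stability bounds fail once the stepsize exceeds a constant multiple of the corresponding effective self-weight. Moreover, the logarithm in (1) cannot be removed, even for the generalization error itself.

\begin{table}[h]
\centering
\caption{Order of the values of $\beta\eta_t$ for which Variant~B is guaranteed a generalization error $O(L^2\sum_t\eta_t/(mn))$. [L] refers to \citet{lebars}. The graphs are described in Section~\ref{sec:omega}.}\label{tab}
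\medskip
\begin{tabular}{|l||c|c|c|}\hline
Graph & Each agent [L] & Each agent [\textbf{ours}] & Network average [\textbf{ours}]\\\hline
General & $\min_kW_{kk}$ & $\omega(W)/\log(e+\Lambda)$ & $\omega(W^\top)$\\
Complete & $1/m$ & $1$ & $1$\\
Ring of width $D$ & $1/D$ & $1$ & $1$\\
Directed ring, no self-loops & none & $1/\log(e+\Lambda)$ & $1$\\
Ramanujan, no self-loops & none & $1/\log m$ & $1/\log m$\\\hline
\end{tabular}
\end{table}

\section{Background}

\subsection{Stability and Generalization in Decentralized Learning}

The setting is that of \citet{lebars}. Agent $j$ holds examples $Z_{1j},\dots,Z_{nj}$ drawn from its own distribution $\mathcal D_j$. All $mn$ examples are independent, and together they form the dataset $S$. For $\theta\in\RR^d$ let
\[
R(\theta)=\frac1m\sum_{j}\EE_{Z\sim\mathcal D_j}\ell(\theta;Z),\qquad R_S(\theta)=\frac1{mn}\sum_{i,j}\ell(\theta;Z_{ij}).
\]
The generalization error of an algorithm $A$ is $\gen(A)=\EE[R(A(S))-R_S(A(S))]$. Let $S^{(ij)}$ be $S$ with $Z_{ij}$ replaced by an independent copy, and let $|\cdot|$ be the Euclidean norm.

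\begin{lemma}[On-average model stability, \citealp{lei}; \citealp{lebars}, Lemma~2.2]\label{lem:gen}
If every $\ell(\cdot;z)$ is $L$-Lipschitz, then $|\gen(A)|\le\frac{L}{mn}\sum_{i,j}\EE|A(S)-A(S^{(ij)})|$.
\end{lemma}

\subsection{Decentralized SGD}

From now on D-SGD means Variant~B. All agents start at the same fixed point. For $t=0,\dots,T-1$, they draw independent uniform indices $I_k^t\in\{1,\dots,n\}$ and set
\[
\theta_k^{t+1}=\sum_lW_{kl}\theta_l^t-\eta_t\nabla\ell(\theta_k^t;Z_{I_k^tk}),
\]
with deterministic stepsizes $\eta_t\ge0$. Agent $k$ outputs $A_k(S)=\theta_k^T$. Using the same indices in both runs, we define the influence of agent $j$ on agent $k$, and the stability level of centralized SGD, by
\[
\varepsilon_{kj}=\frac1n\sum_i\EE|A_k(S)-A_k(S^{(ij)})|,\qquad \es=\frac{2L}{mn}\sum_{t<T}\eta_t .
\]
Under \eqref{eq:old}, \citet{lebars} prove $\frac1m\sum_j\varepsilon_{kj}\le\es$, and hence $|\gen(A_k)|\le L\es$.

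\subsection{Main Assumptions}

The following hold throughout, including in our lower bounds.

\begin{assumption}
For every $z$, the loss $\ell(\cdot;z)$ is convex and $L$-Lipschitz on $\RR^d$, with a $\beta$-Lipschitz gradient.
\end{assumption}

\begin{assumption}
$W$ is stochastic: its entries are nonnegative and $W\1=\1$.
\end{assumption}

Double stochasticity and symmetry are assumed only where stated. Inequalities between vectors or matrices are entrywise.

\subsection{The Effective Self-Weight}\label{sec:omega}

\begin{definition}\label{def:omega}
For $s\ge1$, the overlap at time $s$ and the effective self-weight are
\[
\alpha_s(W)=\min_k\sum_l\min\{(W^{s-1})_{kl},(W^s)_{kl}\},\qquad \omega(W)=\max_{s\ge1}\frac{\alpha_s(W)}s .
\]
\end{definition}

Since $\alpha_1(W)=\min_kW_{kk}$, we have $\omega(W)\ge\min_kW_{kk}$. A self-loop lets information reach an agent by two routes whose lengths differ by one. The terms with $s\ge2$ also count longer pairs of routes, such as those created by triangles. The overlap of consecutive powers is the object of the zero--two law of \citet{os}. To our knowledge it has not been used in the stability analysis of D-SGD.

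\begin{proposition}\label{prop:ex}
\begin{enumerate}
\item[(i)] If $W=\1\1^\top/m$, then $W=W^2$ and $\omega(W)\ge1/2$.
\item[(ii)] On a ring with $m>2D$, give weight $1/(2D+1)$ to all agents within distance $D$. Then $W\le2W^2$ and $\omega(W)\ge1/4$.
\item[(iii)] On a directed ring with $m>D\ge2$, give weight $1/D$ to the next $D$ agents. Then $\omega(W)=\omega(W^\top)\ge1/8$.
\item[(iv)] Let $W$ be symmetric, with $m\ge2$ and smallest eigenvalue $\lambda_{\min}>-1$. Let $g(W)$ be the length of the shortest odd closed walk in its graph. Then
\[
\frac1{8\lceil2\log m/(1+\lambda_{\min})\rceil}\le\omega(W)\le\frac2{g(W)} .
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:ex}. By ``Ramanujan'' we mean the normalized adjacency matrices of the non-bipartite $(p+1)$-regular graphs of \citet{lps}, for a fixed prime $p\equiv1\bmod4$. Their girth is at least $\frac23\log_pm$ and their nontrivial eigenvalues have modulus at most $2\sqrt p/(p+1)$. By (iv), they have $\omega(W)=\Theta(1/\log m)$.

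\section{Generalization Error for Convex Loss Functions}\label{sec:upper}

\subsection{Local Models}\label{sec:local}

\begin{theorem}\label{thm:local}
Let $\gamma\in(0,1)$. Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\displaystyle\max_t\eta_t\le\frac{\gamma^2\,\omega(W)}{3600\,\beta\log(22(1+\Lambda)/\gamma^2)}$;
\item[(b)] $W^{s-1}\le KW^s$ for some integer $s\ge1$ and some $K\ge1$, and $\displaystyle\max_t\eta_t\le\frac{\gamma^2}{128\,\beta Ks}$.
\end{enumerate}
Then every agent $k$ satisfies $\frac1m\sum_j\varepsilon_{kj}\le\es/(1-\gamma)$, and
\[
|\gen(A_k)|\le\frac1{1-\gamma}\cdot\frac{2L^2\sum_{t<T}\eta_t}{mn}.
\]
\end{theorem}

\begin{proof}[Sketch of proof (see Appendix~\ref{app:upper} for details)]
Let $x_k^t$ be the difference between two coupled runs at agent $k$. Beyond \eqref{eq:old}, a single step can increase $|x_k^t|$ above the average of its neighbors, so we compare gains and losses over many steps. A gain requires $x_k^t$ and $x_k^{t+1}$ to point in different directions. Up to gradient terms, these two vectors are averages of the same earlier configuration, with weights $W^{s-1}$ and $W^s$. If the weights are comparable, the directions can differ only when cancellation occurred during the last $s$ rounds. The loss of norm from this cancellation pays for the gain. Finally, the overlap condition makes the weights comparable up to an exponentially small remainder, which accounts for the logarithm in (a).
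\end{proof}

Taking $s=1$ and $K=1/\min_kW_{kk}$ in (b) recovers the theorem of \citet{lebars} up to numerical constants. We have not optimized these constants, and theirs are better when the self-weights are large. The improvement is in the dependence on the graph. On a ring of width $D$, the admissible stepsize grows from order $1/(\beta D)$ to order $1/\beta$, so a given value of $\sum_t\eta_t$ is reached with a factor of order $D$ fewer communication rounds. This includes $1\ll D\ll m$, where the self-weights and the spectral gap both tend to zero.

The rate itself is optimal on every graph. Indeed, $\ell(\theta;z)=-z\theta$ with $z$ uniform on $\{\pm L\}$ gives $\gen(A_k)=L^2\sum_t\eta_t/(mn)$.

\subsection{Network Averages}\label{sec:avg}

Much of the literature studies the averaged model $\bar A=\frac1m\sum_kA_k$. For this model, and for the mean error of the agents, the horizon plays no role in the stepsize condition.

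\begin{theorem}\label{thm:avg}
Let $W$ be doubly stochastic and $\max_t\eta_t\le\omega(W^\top)/(13\beta)$. Then $\frac1m\sum_k\varepsilon_{kj}\le2\es$ for every agent $j$. Consequently,
\[
\max\Big\{|\gen(\bar A)|,\ \frac1m\sum_k|\gen(A_k)|\Big\}\le\frac{4L^2\sum_{t<T}\eta_t}{mn}.
\]
\end{theorem}

\begin{proof}[Sketch of proof (see Appendix~\ref{app:upper} for details)]
By duality, it is enough to bound the transposed recursion in the maximum norm. This can be done with squared norms, for which the loss due to averaging is a variance. Two overlapping distributions with small variances have close means, so the overlap alone controls the gains and no remainder appears.
\end{proof}

\section{Optimality of the Stepsize Conditions}\label{sec:lower}

Our first converse applies to each graph separately, within the classical range $\eta_t\le2/\beta$.

\begin{theorem}\label{thm:lower}
For every $C>0$ there is $C'$, depending only on $C$, with the following property. Let $W$ be stochastic and $0<\bar\eta\le2/\beta$. Each conclusion below holds for some one-dimensional problem, some horizon $T$, some stepsizes $\eta_t\le\bar\eta$ that are not all zero, and all $n\ge T$.
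\begin{enumerate}
\item[(a)] If $\beta\bar\eta\ge C'\omega(W)$, then $\frac1m\sum_j\varepsilon_{kj}\ge C\es$ for some $k$.
\item[(b)] If $W$ is doubly stochastic and $\beta\bar\eta\ge C'\omega(W^\top)$, then $\frac1m\sum_k\varepsilon_{kj}\ge C\es$ for some $j$.
\item[(c)] If $W$ is symmetric and $\beta\bar\eta\ge C'/g(W)$, then $\gen(A_k)\ge CL\es$ for any agent $k$ chosen in advance.
\end{enumerate}
In (a) and (b), the stepsize is constant and all agents have the same distribution.
\end{theorem}

\begin{proof}[Sketch of proof (see Appendix~\ref{app:lower} for details)]
For a Huber loss, perturbations evolve almost according to the powers of $W-\beta\eta I$. If consecutive powers of $W$ hardly overlap, then the sequence of these powers has a high-frequency component. A Fourier argument shows that $W-\beta\eta I$ amplifies it.
\end{proof}

Theorems~\ref{thm:avg} and~\ref{thm:lower}(b) match. For every doubly stochastic $W$, the largest cap $\bar\eta\le2/\beta$ which guarantees $\max_j\frac1m\sum_k\varepsilon_{kj}\le2\es$ is
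\[
\Theta\big(\omega(W^\top)/\beta\big),
\]
with universal constants.

Part (c) shows that good eigenvalues do not allow constant stepsizes. On Ramanujan graphs, all entries of $W^s$ lie in $[\frac1{2m},\frac3{2m}]$ after $O(\log m)$ steps, so Theorem~\ref{thm:local}(b) applies with $K=3$. The threshold for the generalization error of a local model is therefore $\Theta(1/(\beta\log m))$, although the nontrivial eigenvalues stay away from both $1$ and $-1$.

Between Theorems~\ref{thm:local}(a) and~\ref{thm:lower}(a) there remains a logarithm. Some graphs do not need it, by Theorem~\ref{thm:local}(b). The next result shows that others do, so condition (a) is optimal as a function of $\omega(W)$ and $\Lambda$.

\begin{theorem}\label{thm:log}
For every $C>0$ there is $C'$, depending only on $C$, such that the following holds for all $\omega_0\in(0,1/10]$. There exist doubly stochastic matrices with $\omega(W)\ge\omega_0$, learning problems, and stepsizes with arbitrarily large $\Lambda$ and
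\[
\max_t\eta_t\le\frac{C'\omega_0}{\beta\log(e+\Lambda)},
\]
for which some agent $k$ has $\gen(A_k)\ge CL\es$ for every $n$.
\end{theorem}

\begin{proof}[Sketch of proof (see Appendix~\ref{app:log} for details)]
The graph contains many long corridors, each of which amplifies the perturbations that cross it entirely. A full crossing is exponentially unlikely, but over an exponentially long horizon a constant fraction of the information received by agent $k$ has made one. Each corridor acts on its own coordinates, so the corridors do not interfere.
\end{proof}

\section{Conclusion}

The stepsizes for which D-SGD is as stable as SGD are governed by the effective self-weight. For network averages, this determines the stability threshold of every doubly stochastic matrix up to a constant. For local models it does so up to a logarithm, which is necessary in general. Our lower bounds on arbitrary graphs concern stability; for the generalization error itself they cover the graphs of Theorems~\ref{thm:lower}(c) and~\ref{thm:log}. Projected updates and time-varying graphs are not treated here.

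\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Technical lemmas}

We write $h_t=\beta\eta_t$ and $h=\max_th_t$. Matrices of size $m$ act on the agent index of $x\in(\RR^d)^m$, and $|x|\in\RR^m$ denotes the vector of the norms $|x_l|$. We call $g\in(\RR^d)^m$ \emph{admissible} for $x$ if $\langle g_l,x_l\rangle\ge|g_l|^2$ for all $l$.

Fix a weight $\nu\in(0,1)$ and a base point $(T,k)$. For a sequence $f^t\in\RR^m$ that vanishes for $t<0$, define the finite sum
\[
\M(f^t)=\sum_{p,r\ge0}\nu^p\,(W^rf^{T-1-p-r})_k .
\]
This functional is linear and monotone. If $a^t\ge0$ vanishes for $t\le0$, if $f^t\ge0$, and if $p,r\ge0$, then
\begin{align}
\M(a^{t+1}-Wa^t)&=\textstyle\sum_{p'\ge0}\nu^{p'}a_k^{T-p'}\ge a_k^T,\label{M1}\\
\M(W^rf^{t-p-r})&\le\nu^{-p}\M(f^t),\label{M2}\\
\M(f^t)&\le\textstyle\frac1{1-\nu}\sum_{t<T}\|f^t\|_\infty.\label{M3}
\end{align}
These follow respectively from telescoping, from shifting the summation indices, and from $W\1=\1$.

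\begin{lemma}[Propagation of perturbations]\label{lem:one}
Let $\gamma\in(0,1)$. Suppose $W^{s-1}\le KW^s+E$, where $K\ge1$ and $E\ge0$ has row sums at most $\epsilon$. Suppose also $hKs\le\gamma^2/128$ and $\epsilon\Lambda\le\gamma^2/22$. Consider finitely many sequences, indexed by $\iota$, each of the form
\begin{equation}\label{eq:rec}
x^0=0,\qquad x^{t+1}=Wx^t-h_tg^t+v^t,\qquad g^t\text{ admissible for }x^t .
\end{equation}
Then $\sum_\iota|x_k^{T,\iota}|\le V/(1-\gamma)$ for all $k$, where $V=\sum_{t<T}\max_l\sum_\iota|v_l^{t,\iota}|$.
\end{lemma}

\begin{proof}
Put $\nu=\gamma/2$ and $q=\nu/(2K)\le1/4$, so that $hKs\le\nu^2/32$. Extend $x^t,g^t,v^t,h_t$ by zero to $t<0$. Steps 1 and 2 concern a single sequence.

\emph{Step 1: gains and losses.} Write $a^t=|x^t|$ and $x_l^t=a_l^tu_l^t$ with $|u_l^t|=1$. For a unit vector $u\in\RR^d$ define
\[
b_l^t(u)=a_l^t-\langle x_l^t,u\rangle=\tfrac12a_l^t|u_l^t-u|^2\in[0,2a_l^t],\qquad c_l^t=\langle g_l^t,u_l^t\rangle\ge0 .
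\]
Admissibility reads $|g_l^t|^2\le a_l^tc_l^t$. Hence
\begin{equation}\label{eq:gu}
|\langle g_l^t,u\rangle-c_l^t|\le\sqrt{a_l^tc_l^t}\;|u-u_l^t|\le\tfrac12c_l^t+b_l^t(u).
\end{equation}
Set $B_l^t=b_l^t(u_l^{t+1})$, and define the gain, the loss and their sum by
\[
N^t=h_tB^t+|v^t|,\qquad\Delta^t=Wa^t+N^t-a^{t+1},\qquad F^t=N^t+\Delta^t .
\]
Take the inner product of \eqref{eq:rec} at agent $l$ with $u_l^{t+1}$ and use \eqref{eq:gu}. This gives $a^{t+1}\le Wa^t-\frac12h_tc^t+N^t$, that is, $\Delta^t\ge\frac12h_tc^t\ge0$. Next, for any unit vector $u$,
\[
b^{t+1}(u)-Wb^t(u)=N^t-\langle v^t,u\rangle-\Delta^t+h_t\langle g^t,u\rangle .
\]
Here $0\le N^t-\langle v^t,u\rangle\le2N^t$, while \eqref{eq:gu} gives $-hb^t(u)\le h_t\langle g^t,u\rangle\le3\Delta^t+hb^t(u)$. Therefore
\begin{equation}\label{eq:b}
|b^{t+1}(u)-Wb^t(u)|\le2F^t+hb^t(u).
\end{equation}

\emph{Step 2: bounding the gain.} Fix $(t,l)$ and take $u=u_l^{t+1}$. For $p\ge0$ and $0\le r\le s$, let
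\[
\pi(p,r)=\big(W^rb^{t+1-p-r}(u)\big)_l,\qquad Y_p=\max_{0\le r\le s}\pi(p,r),\qquad\phi_p=2\sum_{r<s}(W^rF^{t-p-r})_l .
\]
Note that $\pi(0,0)=0$, that $\pi(1,0)=B_l^t$, and that $Y_p=0$ for $p>t$. By \eqref{eq:b}, for $r<s$,
\[
|\pi(p,r)-\pi(p,r+1)|\le2(W^rF^{t-p-r})_l+h\,\pi(p+1,r).
\]
Thus any two values of $\pi(p,\cdot)$ differ by at most $\phi_p+hsY_{p+1}$. For $p\ge1$, the assumption on $W$ gives $\pi(p,s-1)\le K\pi(p-1,s)+2(Ea^{t+2-p-s})_l$. Consequently
\[
Y_0\le\phi_0+hsY_1,\qquad Y_p\le KY_{p-1}+2(Ea^{t+2-p-s})_l+\phi_p+hsY_{p+1}\quad(p\ge1).
\]
Multiply by $q^p$ and sum. The quantity $\Sigma=\sum_pq^pY_p$ appears on the right with coefficient at most $Kq+hs/q\le\nu/2+\nu/16\le1/2$. Since $B_l^t\le Y_1\le\Sigma/q$, we obtain
\begin{equation}\label{eq:B}
B^t\le\frac{8K}\nu\sum_{p\ge0}q^p\sum_{r<s}W^rF^{t-p-r}+\zeta^t,\qquad\zeta^t=4\sum_{p\ge0}q^pEa^{t+1-p-s}.
\end{equation}

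\emph{Step 3: summation.} Let $M$ be the maximum of $\sum_\iota a_l^{t,\iota}$ over all $l$ and $t\le T$, attained at $(T',k')$. Use $\M$ with weight $\nu$ and base point $(T',k')$. For each sequence, \eqref{M1} gives $0\le a_{k'}^{T'}\le\M(N^t)-\M(\Delta^t)$. In particular $\M(F^t)\le2\M(N^t)$. By \eqref{eq:B}, \eqref{M2} and $q/\nu\le1/2$,
\[
\M(N^t)\le\frac{16hKs}\nu\M(F^t)+\M(|v^t|+h_t\zeta^t)\le\nu\M(N^t)+\M(|v^t|+h_t\zeta^t).
\]
Hence $(1-\nu)a_{k'}^{T'}\le\M(|v^t|+h_t\zeta^t)$. Now sum over $\iota$, and apply \eqref{M3} together with $\sum_\iota\zeta_l^{t,\iota}\le\frac{16}3\epsilon M$:
\[
(1-\nu)^2M\le V+\tfrac{16}3\epsilon\Lambda M\le V+\nu^2M .
\]
This is $(1-\gamma)M\le V$.
\end{proof}

The next proof uses the binomial decomposition from proofs of the zero--two law \citep{os,foguel}.

\begin{lemma}[From overlap to domination]\label{lem:dom}
If $\omega(W)>0$ and $0<\epsilon\le e^{-2}$, there are an integer $1\le s'\le7\log(1/\epsilon)/\omega(W)$ and a matrix $E\ge0$ with row sums at most $\epsilon$ such that $W^{s'-1}\le4W^{s'}+E$.
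\end{lemma}

\begin{proof}
Write $\omega(W)=\alpha/s$ with $\alpha=\alpha_s(W)$. Let $G$ be the entrywise minimum of $W^{s-1}$ and $W^s$, with each row scaled down to have sum $\alpha$. Then $W^s\ge G$ and $W^s\ge GW$. So $W^s=H+G\frac{I+W}2$, where $H\ge0$ has row sums $1-\alpha$. Since $W^{s(N+1)}=HW^{sN}+GW^{sN}\frac{I+W}2$, induction gives
\[
W^{sN}=\sum_{j=0}^NG_j\Big(\frac{I+W}2\Big)^j,
\]
where $G_j\ge0$ has row sums $\binom Nj\alpha^j(1-\alpha)^{N-j}$. The coefficient of $x^i$ in $(1+x)^j(1-4x)$ is $\binom ji-4\binom j{i-1}$, which is positive only if $j\ge5i$. Hence
\[
W^{sN}-4W^{sN+1}\le E:=\sum_jG_j2^{-j}\sum_{0\le i\le j/5}\binom jiW^i .
\]
Bounding the indicator of $j\ge5i$ by $(4/3)^{j-5i}$, the row sums of $E$ are at most
$\big(1-\alpha+\frac\alpha2(\frac43+\frac{81}{256})\big)^N\le e^{-\alpha N/6}$.
Take $N=\lceil6\log(1/\epsilon)/\alpha\rceil$ and $s'=sN+1$. As $1\le s\le1/\omega(W)$, we get $s'\le(6\log(1/\epsilon)+2)/\omega(W)$.
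\end{proof}

\begin{lemma}[Maximum norm]\label{lem:two}
Let $h\le\omega(W)/13$. Let $|y^1|\le\1$, and let $y^{t+1}=Wy^t-h_tg^t$ for $t\ge1$, with $0\le h_t\le h$ and $g^t$ admissible for $y^t$. Then $|y^T|\le2\cdot\1$ for all $T\ge1$.
\end{lemma}

\begin{proof}
The case $h=0$ is clear. Otherwise write $\omega(W)=\alpha/s$ with $\alpha=\alpha_s(W)>0$. Put $y^t=0$ for $t\le0$, and $a_l^t=|y_l^t|^2$. For $t\ge1$ let
\[
V_l^t=(Wa^t)_l-|(Wy^t)_l|^2\ge0,\qquad\Delta_l^t=V_l^t+h_t|g_l^t|^2,\qquad B_l^t=|y_l^{t+1}-y_l^t|^2 .
\]
Set also $\Delta^0=a^1$ and $B^0=0$, and let both vanish for $t<0$. For $t\ge1$, admissibility and Young's inequality give $2\langle g_l^t,y_l^{t+1}\rangle\ge|g_l^t|^2-B_l^t$. Hence $|(Wy^t)_l|^2=|y_l^{t+1}+h_tg_l^t|^2\ge a_l^{t+1}+h_t|g_l^t|^2-hB_l^t$. It follows that, for all $t$,
\begin{equation}\label{eq:energy}
a^{t+1}-Wa^t\le hB^t-\Delta^t+2a^1\1_{\{t=0\}} .
\end{equation}

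Let $X_0=l,X_1,\dots$ be the Markov chain with transition matrix $W$. With $\tau=t-1-r$, the increment $y^\tau_{X_{r+1}}-y^{\tau+1}_{X_r}$ equals
\[
\big(y^\tau_{X_{r+1}}-(Wy^\tau)_{X_r}\big)+h_\tau g^\tau_{X_r}\quad\text{if }\tau\ge1,
\]
equals $-y^1_{X_r}$ if $\tau=0$, and vanishes if $\tau<0$. Sum these increments over $r<s'$, where $s'\le s$. The sum has three parts. The first is a martingale, with second moment $\sum_r(W^rV^\tau)_l$. The second is the sum of the gradient terms, with second moment at most $hs\sum_r\EE[h_\tau|g^\tau_{X_r}|^2]$. The third is the term $\tau=0$, if present, with second moment $(W^{t-1}\Delta^0)_l$. Cauchy--Schwarz with weights $1,hs,1$ yields
\[
\sum_j(W^{s'})_{lj}|y_j^{t-s'}-y_l^t|^2\le(2+hs)\sum_{r<s}(W^r\Delta^{t-1-r})_l .
\]
For every $j$ we have $B_l^t\le2|y_l^{t+1}-y_j^{t+1-s}|^2+2|y_l^t-y_j^{t+1-s}|^2$. Multiply by $\min\{(W^s)_{lj},(W^{s-1})_{lj}\}$, sum over $j$, and use the last display with $(t+1,s)$ and $(t,s-1)$ in place of $(t,s')$:
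\[
\alpha B^t\le2(2+hs)\sum_{r<s}\big(W^r\Delta^{t-r}+W^r\Delta^{t-1-r}\big).
\]
Take $\nu=1/2$ and any base point $(T,k)$. By \eqref{M2} and $hs\le hs/\alpha\le1/13$,
\[
h\M(B^t)\le\frac{6hs(2+hs)}\alpha\M(\Delta^t)\le\M(\Delta^t).
\]
Applying $\M$ to \eqref{eq:energy}, and then \eqref{M1} and \eqref{M3}, gives $a_k^T\le4$.
\end{proof}

The last lemma is a quantitative Fourier argument in the spirit of \citet{kt}.

\begin{lemma}[Amplification]\label{lem:fourier}
There are positive functions $\delta(\lambda)$ and $T_0(\lambda)$, with $\delta(\lambda)\to0$ as $\lambda\to\infty$, such that the following holds for every stochastic $W$. If $T\ge T_0(\lambda)$, $T\omega(W)\le1/30$ and $h=\lambda/T$, then some $k$ satisfies
\[
N_r:=\sum_j\big|\big((W-hI)^r\big)_{kj}\big|\ge\frac1{12\,\delta(\lambda)}\qquad\text{for all integers }T/2\le r\le T .
\]
\end{lemma}

\begin{proof}
We take $T_0\ge2\lambda$, so that $h\le1/2$. We have $\alpha_{2T+1}(W)\le3T\omega(W)\le1/10$. Let $k$ attain the minimum in $\alpha_{2T+1}(W)$, and let $\mu_t$ be row $k$ of $W^t$. Multiplying two probability vectors by $W$ cannot decrease their overlap. So $\mu_{2T}$ has overlap at most $1/10$ with both $\mu_{2T-1}$ and $\mu_{2T+1}$.

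Let $\chi_l=1$ if $\mu_{2T}(l)>\max\{\mu_{2T-1}(l),\mu_{2T+1}(l)\}$, and $\chi_l=-1$ otherwise. Let $f_j=\mu_{2T+j}\chi$ for $j\ge-2T$, and $f_j=0$ for smaller $j$. Then $|f_j|\le1$, $f_0\ge3/5$ and $f_{\pm1}\le-4/5$.

Consider $\Phi(x)=|\cos x|-\cos x=\sum_j\varphi_je^{\mathrm ijx}$. From
$|\cos x|=\frac2\pi+\frac4\pi\sum_{l\ge1}\frac{(-1)^{l+1}}{4l^2-1}\cos2lx$
we read $\varphi_0=2/\pi$, $\varphi_{\pm1}=-1/2$ and $\sum_{|j|\ge2}|\varphi_j|=2/\pi$. Therefore
\[
\sum_j\varphi_jf_j\ge\frac2\pi\cdot\frac35+\frac45-\frac2\pi\ge\frac12 .
\]
Let $\Psi(x)=\Phi(x)(1-he^{-\mathrm ix})^{-r}=\sum_j\psi_je^{\mathrm ijx}$. This Lipschitz function vanishes where $\cos x\ge0$. Elsewhere $|1-he^{-\mathrm ix}|\ge1+h|\cos x|\ge e^{h|\cos x|/2}$. Hence $|\Psi|$ and $|\Psi'|$ are almost everywhere at most $2(1+\lambda|\cos x|)e^{-\lambda|\cos x|/4}$. Let $\delta=\delta(\lambda)$ be the norm of this bound in $L^2(dx/2\pi)$. It tends to zero by dominated convergence. Parseval's identity and Cauchy--Schwarz give
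\[
\sum_j|\psi_j|\le(1+\pi/\sqrt3)\delta\le3\delta,\qquad\sum_{j<-T}|\psi_j|\le\delta/\sqrt T .
\]
Finally, $\sum_j\varphi_jf_j=\sum_j\psi_jF_j$ with $F_j=\sum_{p=0}^r\binom rp(-h)^pf_{j-p}$. We always have $|F_j|\le e^\lambda$. For $j\ge-T$ we have $F_j=\big((W-hI)^rW^{2T+j-r}\chi\big)_k$, so $|F_j|\le N_r$. Thus $1/2\le3\delta N_r+e^\lambda\delta/\sqrt T$. Choose $T_0$ so that the last term is at most $1/4$.
\end{proof}

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

If $\omega(W)=0$ in Theorem~\ref{thm:local}(a), or $\omega(W^\top)=0$ in Theorem~\ref{thm:avg}, then all stepsizes vanish and there is nothing to prove.

Fix the data and the sampled indices. Let $\theta^t$ and $\tilde\theta^t$ be the runs on $S$ and $S^{(ij)}$, and let $z$ and $\tilde z$ be the examples they use at agent $l$ and time $t$. Then $x^t=\theta^t-\tilde\theta^t$ satisfies \eqref{eq:rec} with
\[
g_l^t=\frac{\nabla\ell(\theta_l^t;z)-\nabla\ell(\tilde\theta_l^t;z)}\beta,\qquad v_l^t=\eta_t\big(\nabla\ell(\tilde\theta_l^t;\tilde z)-\nabla\ell(\tilde\theta_l^t;z)\big).
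\]
Admissibility is the co-coercivity inequality $\langle\nabla f(a)-\nabla f(b),a-b\rangle\ge\beta^{-1}|\nabla f(a)-\nabla f(b)|^2$, valid for convex $\beta$-smooth $f$ \citep[Theorem~2.1.5]{nest}. Moreover,
\begin{equation}\label{eq:v}
|v_l^t|\le2L\eta_t\1_{\{l=j,\ I_j^t=i\}} .
\end{equation}

\subsection{Theorem~\ref{thm:local}}

In case (b), Lemma~\ref{lem:one} applies with $E=0$. In case (a), use Lemma~\ref{lem:dom} with $\epsilon=\gamma^2/(22(1+\Lambda))$. Then $4hs'\le28\gamma^2/3600\le\gamma^2/128$, so Lemma~\ref{lem:one} applies with $K=4$ and $s=s'$.

Take the family indexed by $\iota=(i,j)$. For given $t$ and $l$, only one pair $(i,j)$ contributes in \eqref{eq:v}. Hence $V\le2L\sum_t\eta_t$, and
\[
\sum_{i,j}|A_k(S)-A_k(S^{(ij)})|\le\frac{2L\sum_t\eta_t}{1-\gamma}.
\]
Divide by $mn$, take expectations and apply Lemma~\ref{lem:gen}.\qed

\subsection{Theorem~\ref{thm:avg}}

Let $D_t$ be block diagonal with blocks $g_l^t(g_l^t)^\top/\langle g_l^t,x_l^t\rangle$, or $0$ when $g_l^t=0$. These blocks are symmetric with eigenvalues in $[0,1]$, and $D_tx^t=g^t$. So
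\[
x^T=\sum_{t<T}J_tv^t,\qquad J_t=(W-h_{T-1}D_{T-1})\cdots(W-h_{t+1}D_{t+1}).
\]
The transpose $J_t^\top$ is a product of factors $W^\top-h_\tau D_\tau$, and $D_\tau y$ is admissible for every $y$. By Lemma~\ref{lem:two} applied to $W^\top$, the operator $J_t^\top$ has norm at most $2$ for $\max_l|y_l|$. Hence $J_t$ has norm at most $2$ for the dual norm $\sum_l|x_l|$. With \eqref{eq:v},
\[
\sum_k|x_k^T|\le4L\sum_t\eta_t\1_{\{I_j^t=i\}} .
\]
Taking expectations gives $\frac1m\sum_k\varepsilon_{kj}\le2\es$. Average over $j$ and apply Lemma~\ref{lem:gen}, using the triangle inequality for $\bar A$.\qed

\section{Proofs of Section~\ref{sec:lower}}

For $\sigma>0$, let $H_\sigma(x)=\beta|x|^2/2$ if $|x|\le\sigma/\beta$, and $H_\sigma(x)=\sigma|x|-\sigma^2/(2\beta)$ otherwise. This Huber function is convex, $\sigma$-Lipschitz and $\beta$-smooth. All runs start at $0$.

\subsection{Theorem~\ref{thm:lower}}\label{app:lower}

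\emph{Parameters.} We will take $\lambda$ large in terms of $C$, and then $T_0\ge T_0(\lambda)$ large in terms of $\lambda$. Let $T$ be the smallest even integer that is at least $\max\{T_0,\lambda/(\beta\bar\eta)\}$. Put $h=\lambda/T$ and $\eta=h/\beta\le\bar\eta$. Since $\beta\bar\eta\le2$, the choice $C'=30(2T_0+\lambda+4)$ gives $T\le C'/(30\beta\bar\eta)$. In the three cases we thus have $T\omega(W)\le1/30$, $T\omega(W^\top)\le1/30$ and $2T\le g(W)$, respectively.

Let $\sigma=L/2$ and $\ell(\theta;z)=H_\sigma(\theta)-z\theta$ on $\RR$. Agents in a set $\mathcal J$ draw $z$ uniformly from $\{\pm\sigma\}$, and the others have $z=0$. The stepsizes will satisfy $\eta_t\le\eta$.

\emph{Linearization.} For $j\in\mathcal J$, let $X_{kj}$ be the output of agent $k$ when $Z_{1j}$ is set to $\sigma$, minus its output when $Z_{1j}$ is set to $-\sigma$. Then
\[
X_{kj}=L\sum_{t<T}\eta_t\1_{\{I_j^t=1\}}\big[(W-h_{T-1}D_{T-1})\cdots(W-h_{t+1}D_{t+1})\big]_{kj}.
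\]
Here $D_\tau$ is diagonal with entries in $[0,1]$, given by difference quotients of $H_\sigma'/\beta$. Its entry $l$ equals $1$ if $|\theta_l^\tau|\le\sigma/\beta$ in both runs. Let $X^0_{kj}$ be the same expression with every $D_\tau$ replaced by $I$.

Consider either run, conditionally on $I_j^t=1$. Let $z^r\in\RR^m$ collect the examples used at time $r$. Then
\[
\theta^\tau=\xi^\tau-\sum_{r<\tau}\eta_rW^{\tau-1-r}H_\sigma'(\theta^r),\qquad\xi^\tau=\sum_{r<\tau}\eta_rW^{\tau-1-r}z^r .
\]
The product of two distinct examples has mean zero, and two draws of one agent coincide with probability $1/n$. So $\EE(\xi_l^\tau)^2\le\eta^2\sigma^2(T+T^2/n)\le2\eta^2\sigma^2T$. Since $|H_\sigma'(\theta)|\le\beta|\theta|$, Gr\"onwall's inequality gives $\max_l\EE|\theta_l^\tau|\le e^\lambda\eta\sigma\sqrt{2T}$. By Markov's inequality, each diagonal entry of $I-D_\tau$ has conditional mean at most $p=2\lambda e^\lambda\sqrt{2/T}$.

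The difference of the two matrix products is bounded entrywise by
$h\sum_{t<\tau<T}(W+hI)^{T-1-\tau}(I-D_\tau)(W+hI)^{\tau-t-1}$. Therefore
\[
\EE|X_{kj}-X^0_{kj}|\le\frac{L\eta}n\,\lambda p\sum_{r<T}\big((W+hI)^r\big)_{kj}.
\]
Take $T_0$ so large that $\lambda pe^\lambda\le1$. Then the right side sums to at most $L\eta T/n$ over $j$. The same holds over $k$ when $W$ is doubly stochastic.

\emph{Parts (a) and (b).} Let $\mathcal J$ contain all agents and let $\eta_t=\eta$. By symmetry of the examples, $\varepsilon_{kj}=\frac12\EE|X_{kj}|$. The events ``agent $j$ draws index $1$ at time $t$ and at no other time'' are disjoint. Each has probability at least $1/(en)$, as $n\ge T$. So $\EE|X^0_{kj}|\ge\frac{L\eta}{en}\sum_{r<T}|((W-hI)^r)_{kj}|$. For the agent $k$ of Lemma~\ref{lem:fourier},
\[
\frac1m\sum_j\varepsilon_{kj}\ge\frac{L\eta T}{2mn}\Big(\frac1{24e\,\delta(\lambda)}-1\Big),
\]
which exceeds $C\es$ for large $\lambda$. This proves (a). For (b), apply Lemma~\ref{lem:fourier} to $W^\top$ and sum over $k$ instead.

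\emph{Part (c).} Let $\eta_t=\eta$ for odd $t$ and $\eta_t=0$ for even $t$. Let $\mathcal J$ be the set of agents reachable from $k$ by a walk of even length less than $T$. Since $2T\le g(W)$, none of them is reachable by a walk of odd length less than $T$. Hence $\sum_{j\in\mathcal J}G(W)_{kj}=\frac12(G(1)+G(-1))$ for every polynomial $G$ of degree less than $T$. We use
\[
G(x)=\sum_th_t\prod_{t<\tau<T}(x-h_\tau)=h\sum_{r<T/2}\big(x(x-h)\big)^r,
\]
for which $\EE X^0_{kj}=\frac L{\beta n}G(W)_{kj}$, $G(1)\ge0$ and $G(-1)=(1+h)^{T/2}-1\ge e^{\lambda/4}-1$. As $R(\theta)-R_S(\theta)=\frac1{mn}\sum_{i,j}Z_{ij}\theta$, we get
\[
\gen(A_k)=\frac L{4m}\sum_{j\in\mathcal J}\EE X_{kj}\ge\frac{L^2}{4\beta mn}\Big(\frac{e^{\lambda/4}-1}2-\lambda\Big).
\]
Since $L\es=L^2\lambda/(\beta mn)$, the claim follows for large $\lambda$.\qed

\subsection{Theorem~\ref{thm:log}}\label{app:log}

\emph{Parameters.} Fix $\kappa>0$ with $\kappa^2/20-2\kappa>2C$. Let $\alpha=5\omega_0\le1/2$, let $N\ge1/\alpha$ be an integer, and set
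\[
Q=\lceil(1-\alpha)^{-4N}\rceil\le2e^{8\alpha N},\qquad T=128QN,\qquad h=\kappa/N .
\]
Let $h_t=h$ for even $t$ and $h_t=0$ for odd $t$. Then $\Lambda=64\kappa Q$ tends to infinity with $N$. Also $h\log(e+\Lambda)\le\kappa(\log(e+128\kappa)+8)\alpha$, which is the required stepsize bound.

\emph{An auxiliary chain.} Define a stochastic matrix $P$ on the states $(q,i)$, for $1\le q\le Q$ and $0\le i\le4N+1$, together with $(Q+1,0)$.
\begin{itemize}
\item From $(q,0)$ with $q\le Q$, stay or move to $(q,1)$, each with probability $1/2$.
\item From $(q,i)$ with $1\le i\le4N$, move to $(q,i+1)$ with probability $1-\alpha$ and to $(q+1,0)$ otherwise.
\item The \emph{sinks} $o_q=(q,4N+1)$ and the state $(Q+1,0)$ are absorbing.
\end{itemize}
We have $\alpha_2(P)\ge\alpha/2$. To see this, use the column $(q+1,0)$ for rows of the second kind and the diagonal for all other rows. Call $(q,i)$ \emph{marked} if $i\in\{2,4,\dots,2N\}\cup\{2N+1,2N+3,\dots,4N-1\}$. Let $D_q$ be the diagonal indicator matrix of the marked states with first coordinate $q$, and define
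\[
\Gamma_t(P)=\sum_{q=1}^Q\big[(P-h_{T-1}D_q)\cdots(P-h_{t+1}D_q)\big]_{(1,0),\,o_q}.
\]

Expand the $q$-th product as a sum over paths from $(1,0)$ to $o_q$, with a clock $\tau$ that runs down from $T-1$. At each tick a path either takes a step of $P$ or \emph{pauses} with weight $-h$. A pause is allowed only at a marked state $(q,i)$ when $\tau$ is even. Along the corridor $(q,1),\dots,(q,4N)$, which the path crosses once, steps preserve the parity of $i+\tau$ and pauses flip it. A pause in the first half requires $i+\tau$ even, and a pause in the second half requires it odd. So there is at most one pause in each half.

After summing over $q$, paths without pauses contribute a nonnegative amount, and paths with one pause contribute at least $-2Nh=-2\kappa$. Paths with two pauses contribute $(Nh)^2=\kappa^2$ times the probability of the following event: the chain $P$ reaches a sink within $T-3-t$ steps, and it enters its last corridor with $i+\tau$ even.

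By the choice of $Q$, a sink is reached with probability at least $1-1/e>3/5$. The holding time at $(1,0)$ is independent of the rest of the trajectory and has each parity with probability at least $1/3$. The absorption time has mean at most $6QN$, so it exceeds $60QN$ with probability at most $1/10$. For $t<T/2$ the event therefore has probability at least $1/5-1/10=1/10$. We conclude that
\begin{equation}\label{eq:Gamma}
\sum_t\eta_t\Gamma_t(P)\ge\Big(\frac{\kappa^2}{20}-2\kappa\Big)\sum_t\eta_t>2C\sum_t\eta_t .
\end{equation}

\emph{The network.} By continuity, there is a stochastic matrix $P'$ with positive rational entries such that $\alpha_2(P')\ge2\alpha/5$ and $\sum_t\eta_t\Gamma_t(P')>2C\sum_t\eta_t$. Its stationary distribution is positive and rational. Replace each state $a$ by $M_a$ agents, where the integers $M_a$ are proportional to this distribution and can be taken arbitrarily large. For agents $k$ in state $a$ and $l$ in state $b$, put $W_{kl}=P'_{ab}/M_b$. Stationarity makes $W$ doubly stochastic. Moreover $(W^r)_{kl}=(P'^{\,r})_{ab}/M_b$ for $r\ge1$, so $\omega(W)\ge\alpha_2(P')/2\ge\omega_0$.

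\emph{The loss.} Give $\theta$ one coordinate $\theta[j]$ for each agent $j$ in a sink, and let $\Pi_q$ project onto the coordinates of the agents in $o_q$. A sink agent $j$ has loss $-z\,\theta[j]$, with $z$ uniform on $\{\pm L\}$. An agent in a marked state $(q,i)$ has the deterministic loss $H_L(\Pi_q\theta)$. All other agents have loss zero. Formally, an example records which of these functions is used.

Suppose first that $H_L$ is replaced by $\beta|\cdot|^2/2$. For $j$ in $o_q$, the vector $y^t=(\theta_l^t[j])_l$ then satisfies
\[
y^{t+1}=(W-h_t\hat D_q)y^t+\eta_tZ_{I_j^tj}\,\mathbf e_j,
\]
where $\hat D_q$ is $D_q$ lifted to agents and $\mathbf e_j$ is the $j$-th basis vector. For $l\ne j$ we have $(W^r)_{lj}\le1/M_{o_q}$ for all $r\ge0$, so $|y_l^t|\le L\Lambda(1+h)^T/(\beta M_{o_q})$. Thus $|\Pi_q\theta_l^t|\le L\Lambda(1+h)^T/(\beta\sqrt{M_{o_q}})$ at every marked agent $l$. For large $M_a$ this is below $L/\beta$, so the linear recursion is exactly the run with the loss $H_L$.

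Let $k$ be an agent in state $(1,0)$. We have $R(\theta)-R_S(\theta)=\frac1{mn}\sum_{i,j}Z_{ij}\theta[j]$, where $j$ ranges over sink agents. Hence
\[
\gen(A_k)=\frac{L^2}{mn}\sum_t\eta_t\sum_q\sum_{j\text{ in }o_q}\big[(W-h_{T-1}\hat D_q)\cdots(W-h_{t+1}\hat D_q)\big]_{kj}=\frac{L^2}{mn}\sum_t\eta_t\Gamma_t(P').
\]
The last equality holds because $W-h_\tau\hat D_q$ acts as $P'-h_\tau D_q$ on vectors that are constant on each state. The right side exceeds $CL\es$.\qed

\section{Proof of Proposition~\ref{prop:ex}}\label{app:ex}

In (i), $\alpha_2(W)=1$. In (ii), two agents within distance $D$ have at least $D+1$ common neighbors, themselves included. So $W^2\ge\frac{D+1}{2D+1}W\ge\frac12W$ and $\alpha_2(W)\ge1/2$. In (iii), the entry of $W^2$ at offset $j\in\{1,\dots,D\}$ is at least $(j-1)/D^2$. So $\alpha_2(W)\ge(D-1)/(2D)\ge1/4$, and $W^\top$ is the same ring reversed.

In (iv), $\alpha_s(W)>0$ yields a closed walk of length $2s-1$. So $s\ge g(W)/2$, which proves the upper bound. For the lower bound we use entropy increments, a standard device for random walks \citep[see][]{bdky}. Let $\mu_r$ be row $k$ of $W^r$, let $\mathrm{Ent}$ denote Shannon entropy, and let $\kappa=(1+\lambda_{\min})/2$, so that $\|W-\kappa I\|_2\le1-\kappa$. The relative entropy of the law $\mu_r(j)W_{jl}$ on pairs $(j,l)$ with respect to the law $W_{jl}\mu_{r+1}(l)$ equals $\mathrm{Ent}(\mu_{r+1})-\mathrm{Ent}(\mu_r)$. It dominates the squared Hellinger distance, so
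\[
\mathrm{Ent}(\mu_{r+1})-\mathrm{Ent}(\mu_r)\ge2-2\langle\sqrt{\mu_r},W\sqrt{\mu_{r+1}}\rangle\ge2\kappa\big(1-\langle\sqrt{\mu_r},\sqrt{\mu_{r+1}}\rangle\big).
\]
Entropy lies in $[0,\log m]$. With $s=\lceil\log m/\kappa\rceil$, some $r<s$ therefore has $\langle\sqrt{\mu_r},\sqrt{\mu_{r+1}}\rangle\ge1/2$. By Cauchy--Schwarz, the square of this inner product is at most twice the overlap of $\mu_r$ and $\mu_{r+1}$. Overlaps do not decrease with $r$, and $k$ was arbitrary, so $\alpha_s(W)\ge1/8$.\qed

\end{document}
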